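# Differential Equations Are the Only Generic Obstacle to Local Identification of Random Coefficients in Semialgebraic Structural Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize when the distribution of random parameters in a known structural model is locally identified. The model and the density of its shocks are assumed to be semialgebraic, with coefficients that are analytic in the parameters. Outcomes may be continuous, discrete or censored, shocks may enter nonmonotonically, and all dimensions are arbitrary. Outside a closed null set of parameter values, exactly one of two things happens. Either the law of the data satisfies a linear partial differential equation in the parameter, and no density that is bounded away from zero nearby is identified. Or every change of the distribution inside a small ball changes the law of the data. In the second case, if the law of the regressors is known, distributions supported in the ball can be estimated at rate $1/\log n$ in Wasserstein distance, and their moments at a polynomial rate. The identification result persists under additive Gaussian measurement error. It is false for general analytic models.

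**Keywords:** Structural Models, Random Coefficients, Completeness, Local Identification, Mixtures, Regular Holonomic Systems.

## 1 Introduction

**Motivation.** A structural model assigns to an individual of type $\theta\in\mathbb R^d$ a law $P_\theta$ for the observables. If types have distribution $\mu$, the data have law

$$T\mu=\int P_\theta\,d\mu(\theta).\tag{1.1}$$

Hoderlein, Nesheim and Simoni (2012), henceforth HNS, derive $T$ from the economic model and propose to estimate $\mu$ by inverting it. They show that identification is equivalent to a completeness property, and they give sufficient conditions for exponential families and some one-parameter families. This leaves open which structural models have the property, and why the others do not.

When all individuals share one $\theta$, the local question has a classical answer. At regular points, $\theta$ is locally identified if and only if the first derivatives of the likelihood are linearly independent (Rothenberg, 1971). We prove the counterpart for an unrestricted distribution of $\theta$, with derivatives of all orders in place of first derivatives.

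One direction is easy. If a nonzero differential operator $L$ in $\theta$ satisfies $LP_\theta=0$, integration by parts produces perturbations of $\mu$ that leave (1.1) unchanged. Our main theorem is the converse. *In a semialgebraic model, near almost every parameter value, the absence of such an operator implies that $T$ is injective on measures supported in a small ball.* The inverse then also obeys a stability estimate.

The converse is not formal. Independence of the derivatives rules out finite linear relations, whereas a measure annihilated by $T$ is an infinite one. Remark 1 gives an analytic model that satisfies no differential equation and is unidentified on every interval.

**Contributions relative to the literature.** The closest work is Le, Bariletto, Rinaldo and Ho (2026). They prove the easy direction for general mixture kernels, exhibit the equations for many families, and describe three classes of identified kernels. We borrow their term *parameter PDE*, and show that for semialgebraic models such equations account for all generic local failures of identification. Nguyen and Nguyen (2026) determine which supports restore identification for the Gaussian location-scale kernel. Independence of higher derivatives is familiar from finite mixtures, where it governs rates of convergence (Chen, 1995; Heinrich and Kahn, 2018). Here it yields uniqueness among arbitrary measures on a ball.

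Econometric identification results for random coefficients typically use linear or additive structure (Lewbel and Pendakur, 2017; Masten, 2018; Gaillac and Gautier, 2021), or finitely many types (Fox and Gandhi, 2016). The completeness literature supplies sufficient conditions and classes of examples (Newey and Powell, 2003; D'Haultfœuille, 2011; Andrews, 2017). Our condition is necessary as well as sufficient. In exchange, the conclusion is local, as in Rothenberg's theorem.

Without shocks, $T$ is a generalized Radon transform. Analytic transforms of this kind satisfy local uniqueness theorems under a geometric nondegeneracy condition, the Bolker condition (Boman and Quinto, 1987; Homan and Zhou, 2017; Mazzucchelli, Salo and Tzou, 2023). Proposition 2 gives an identified model that violates this condition everywhere. The main idea of our proof is to pass from $P_\theta$ to its averages of reciprocals of quadratic polynomials. The complex singularities of this transform either satisfy a nondegeneracy condition or force a differential equation. The second step rests on a theorem of Sabbah (1987).

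**Structure of the paper.** Section 2 sets out the model. Section 3 contains the identification results and Section 4 treats estimation. Section 5 concludes. Proofs are in the Appendix.

## 2 The structural model

### 2.1 Basic definitions and assumptions

Let $\Theta\subset\mathbb R^d$ be open. The observable vector $X=(C,Z)\in\mathbb R^p$ consists of outcomes $C$ and regressors $Z$, and has law $P_\theta$ given $\theta$. Covariates that are correlated with $\theta$, the $W$ of HNS, are held fixed and suppressed.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

**Assumption 1.** *There are a real analytic map $a:\Theta\to\mathbb R^J$, a semialgebraic set $A\supset a(\Theta)$, and semialgebraic maps $\varphi:A\times\mathbb R^m\to\mathbb R^p$ and $f:A\times\mathbb R^m\to[0,\infty)$ such that:*

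*(i) the map $a\mapsto f(a,\cdot)$ is continuous from $A$ to $L^1(\mathbb R^m)$;*

*(ii) for each $\theta$, $f(a(\theta),\cdot)$ is a probability density, and $P_\theta$ is the law of $\varphi(a(\theta),U)$ when $U$ has this density.*

The vector $U$ generates the regressors and any number of nuisance shocks. By the Tarski–Seidenberg theorem, $\varphi$ is semialgebraic whenever it is the unique solution of polynomial equations and inequalities, or of a semialgebraic optimization problem. No closed form is needed. The assumption allows corner solutions, discrete choice, short panels, and polynomial or spline decision rules with coefficients analytic in $\theta$. Admissible shock densities include all piecewise polynomial densities, and the beta, Pareto and Student densities with fixed rational shape parameters.

Applying $x\mapsto x/\sqrt{1+x^2}$ to each coordinate, we may assume that $X\in[-1,1]^p$ and $U\in[-1,1]^m$. Moments of $X$ always refer to this bounded version. For a finite signed measure $P$ on $[-1,1]^p$, put

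$$\|P\|_*=\sum_{\gamma\in\mathbb N^p}2^{-|\gamma|/2}\Big|\int x^\gamma\,dP\Big|.$$

This is a norm, bounded by a multiple of the total variation norm. We extend $T$ to finite signed measures by (1.1).

**Definition 1.** *The model is locally identified at $\theta_0$ if there is a ball around $\theta_0$ such that $T\mu=0$ implies $\mu=0$ for every finite signed measure $\mu$ supported in that ball.*

Thus two distributions that agree outside the ball and generate the same data are equal. The distributions themselves may have large support, and need not have densities. This is a local version of the completeness property of HNS.

**Definition 2.** *The model satisfies a parameter PDE near $\theta_0$ if there is a nonzero operator $L=\sum_{|\alpha|\le N}c_\alpha(\theta)\partial_\theta^\alpha$, with real analytic coefficients on a ball around $\theta_0$, such that $LP_\theta(E)=0$ on the ball, in the sense of distributions, for every Borel set $E$.*

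Equivalently, $T(L^*\psi\,d\theta)=0$ for every test function $\psi$ on the ball, where $L^*$ is the formal adjoint.

### 2.2 Examples

**Example 1 (Heterogeneous location and scale).** Let $C=g_1(Z,\theta)+g_2(Z,\theta)\varepsilon$, where $g_1$ and $g_2>0$ are polynomials in $Z$ with coefficients analytic on a connected $\Theta$. The regressor is uniform on a compact box, and $\varepsilon$ is Student with rational degrees of freedom $\nu$. The variables $Z,\varepsilon,\theta$ are independent.

**Example 2 (Ideal points).** An individual has an ideal point $b$ in an open ball $\mathcal B\subset\mathbb R^l$ and a fixed cost $\tau\in\mathbb R$. She is offered a product with characteristics $Z$, and we observe her total cost

$$C=\tau+|Z-b|.$$

Here $\theta=(\tau,b)$, and $Z$ is independent of $\theta$ and uniform on a ball disjoint from $\overline{\mathcal B}$. Types and observables have the same dimension.

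## 3 Identification of the distribution of parameters

### 3.1 The main theorem

**Theorem 1.** *Under Assumption 1 there is an open set $\Theta^*\subset\Theta$, with $\Theta\setminus\Theta^*$ Lebesgue null, such that exactly one of the following holds at each $\theta_0\in\Theta^*$.*

*(a) The model satisfies a parameter PDE near $\theta_0$. Every distribution with a density bounded away from zero near $\theta_0$ then has an infinite-dimensional identified set.*

*(b) The model is locally identified at $\theta_0$. Moreover, for every $\rho>0$ there are $r\in(0,\rho)$, $\kappa\in(0,1]$ and $M<\infty$ such that*

$$\Big|\int g\,d\mu\Big|\le M\,\|T\mu\|_*^{\kappa}\tag{3.1}$$

*for every signed measure $\mu$ of total variation at most $2$ supported in $\{|\theta-\theta_0|\le r\}$, and every $g$ that is holomorphic and bounded by $1$ on the complex ball $\{|\theta-\theta_0|<\rho\}$.*

When the law of the data is analytic in $\theta$, the alternative is decided at a single point.

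**Corollary 1.** *Let Assumption 1 hold, let $\Theta$ be connected, and let every moment $\mathbb E_\theta X^\gamma$ be real analytic in $\theta$. The following are equivalent:*

*(i) the model is locally identified at some point;*

*(ii) the model is locally identified at almost every point;*

*(iii) at some point, the sequences $(\partial_\theta^\alpha\mathbb E_\theta X^\gamma)_{\gamma}$, $\alpha\in\mathbb N^d$, are linearly independent.*

If $P_\theta$ has a density that is analytic in $\theta$ with values in $L^1$, then (iii) says that the parameter derivatives of the likelihood are linearly independent. Restricted to $|\alpha|\le1$, this is Rothenberg's condition.

Definitions 1 and 2 depend only on the null space of $T$. This extends the result beyond semialgebraic laws.

**Corollary 2.** *Let Assumption 1 hold, with $Z$ independent of $\theta$. Theorem 1, apart from the estimate (3.1), remains true if the law of $Z$ is replaced by any law with the same null sets, and if $C$ is observed with an additive error that is independent of $(C,Z,\theta)$ and has a known, nowhere vanishing characteristic function.*

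In particular, this covers the CARA consumption model of HNS, with its Gaussian income shocks and measurement error. Discounting and risk aversion enter that model through one index, which gives a parameter PDE of first order.

### 3.2 A rank condition for the quadratic transform

Theorem 1 follows from a geometric criterion. Put $x_0=1$, and let $Q$ be the space of complex polynomials $q(x)=\sum_{0\le i\le j\le p}q_{ij}x_ix_j$. Let $\mathbb P$ be the projective space of $Q$, and regard $\{q_{00}=1\}$ as an affine chart of $\mathbb P$. Define

$$K(q,\theta)=\mathbb E_\theta\Big[\frac1{q(X)}\Big],\qquad q\in Q_0=\Big\{q_{00}=1,\ \sum_{(i,j)\neq(0,0)}|q_{ij}|<\tfrac12\Big\}.$$

Expanding $1/q=\sum_j(1-q)^j$ gives

$$\sup_{q\in Q_0}\Big|\int K(q,\theta)\,d\mu(\theta)\Big|\le2\|T\mu\|_*.\tag{3.2}$$

The same expansion shows that $\int K(\cdot,\theta)\,d\mu$ determines all moments of $T\mu$, and hence $T\mu$.

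Let $\Sigma$ be a hypersurface in a connected complex manifold. A holomorphic germ is of *Nilsson class* off $\Sigma$ if it continues along every path avoiding $\Sigma$, its continuations to any point span a finite-dimensional space, and they have moderate growth along $\Sigma$. We call the elements of that space its *branches*.

**Proposition 1.** *Under Assumption 1, almost all of $\Theta$ is covered by countably many balls $B\subset\mathbb C^d$, with real centres and $B\cap\mathbb R^d\subset\Theta$, that have the following properties. There are a hypersurface $\Sigma\subset\mathbb P\times B$ and a real $q_0\in Q_0$ such that $\{q_0\}\times B$ avoids $\Sigma$, and:*

*(i) $K$ extends holomorphically to a neighbourhood of $\{q_0\}\times B$, and this extension $k$ is of Nilsson class off $\Sigma$;*

*(ii) for each $\theta\in B$, every branch at a point of $(\mathbb P\times\{\theta\})\setminus\Sigma$ is a linear combination of continuations of $k$ along paths within that set.*

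Call an irreducible component $H$ of $\Sigma$ *singular* if, at each smooth point of $\Sigma$ lying on $H$, some branch fails to extend holomorphically. Let $G$ be a reduced local equation of $H$, and let $y$ be local coordinates on $\mathbb P$. We say that $H$ satisfies the *rank condition* if, at some point of $H$,

$$\operatorname{rank}\begin{pmatrix}0&\partial_yG\\ \partial_\theta G&\partial_\theta\partial_yG\end{pmatrix}=d+1.\tag{3.3}$$

The rank does not depend on the choice of $G$ or of the coordinates. The condition says that the normals to $H$ in the $\theta$ variables fill an open cone as $q$ varies.

**Theorem 2.** *Let Assumption 1 hold and let $B$ be as in Proposition 1. If some singular component of $\Sigma$ satisfies the rank condition, then alternative (b) holds on an open subset of $B\cap\mathbb R^d$ of full measure. Otherwise alternative (a) holds at every point of $B\cap\mathbb R^d$.*

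The use of quadratics is what makes the criterion exhaustive. In the original likelihood, identifying information may sit in singularities of high codimension. In the quadratic transform, every singularity that can carry such information is a hypersurface (Lemma A.2).

### 3.3 Applications and limits

**Example 1 (Continued).** Given $Z=z$, the likelihood is proportional to $g_2^\nu\{\nu g_2^2+(c-g_1)^2\}^{-(\nu+1)/2}$. Suppose that its parameter derivatives at $\theta_0$ satisfy a linear relation of order $N$, with coefficients $c_\alpha$. Continue the relation in $c$ towards $g_1+i\sqrt\nu\,g_2$. Its most singular term gives

$$\sum_{|\alpha|=N}c_\alpha\{\partial_\theta g_1(z,\theta_0)+i\sqrt\nu\,\partial_\theta g_2(z,\theta_0)\}^\alpha=0\quad\text{for all }z.$$

Suppose that for one $\theta_0$ no nonzero homogeneous polynomial vanishes on these vectors. Then Corollary 1 gives local identification almost everywhere. This is the case for $C=\theta_1Z+\theta_2\varepsilon$, however short the interval on which $Z$ varies.

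**Example 2 (Continued).** The gradient of the outcome in $\theta$ is $(1,(b-z)/|b-z|)$, which lies on a quadratic cone. For every $l$, therefore, the linearized model is unidentified and the Bolker condition fails. The model itself behaves differently.

**Proposition 2.** *In Example 2, if $l$ is odd, the model satisfies the parameter PDE with $L=(\partial_\tau^2-\Delta_b)^{(l+1)/2}$. If $l$ is even, $T$ is injective on compactly supported signed measures.*

This is a form of Huygens' principle. It shows that neither a count of dimensions nor the linearization of the structural function can replace the criterion of Theorem 1.

**Remark 1 (Analyticity is not enough).** For $\theta\in(0,1)$, let $X$ have density

$$\frac1{2\pi}\Big(1+\frac12\sum_{j\ge1}\frac{\theta^{2^j}\cos jx}{j!}\Big)\quad\text{on }[0,2\pi].$$

The density is jointly analytic. The functions $\theta^{2^j}$ span an infinite-dimensional space, so there is no parameter PDE. Together with the constants, they are not dense in the continuous functions on any compact subinterval (Clarkson and Erdős, 1943). By the Hahn–Banach theorem, the model is locally identified nowhere.

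**Remark 2 (The qualifications are needed).** The model $C=\theta^2$ satisfies neither alternative at $0$, so an exceptional set is unavoidable. Next let $\theta\in(0,2\pi)$, let $Z$ be binary, and let $C=\cos\theta$ or $C=\sin\theta$ according to the value of $Z$. This model is locally identified everywhere, and distinct types have distinct laws. Yet $T$ annihilates $\delta_\theta+\delta_{\pi+\theta}-\delta_{\pi-\theta}-\delta_{2\pi-\theta}$ for $0<\theta<\pi/2$. So (b) cannot be made global.

## 4 Estimation

Suppose that (b) holds at $\theta_0$. Take $\rho=1$, and let $\mathcal F$ be the set of probability measures on the corresponding closed ball of radius $r$. We observe $n$ independent draws from $T\mu$, where $\mu\in\mathcal F$, with empirical law $\hat P_n$. In this section the laws $P_\theta$ are fully known, including the law of $Z$.

Let $\hat\mu_n\in\mathcal F$ minimize $\|\hat P_n-T\mu'\|_*$ over $\mu'\in\mathcal F$, up to an error $1/n$. A measurable choice exists because the norm is separable. This is a method of moments estimator, with no regularization parameter. Write $W_1$ for the Wasserstein distance.

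**Theorem 3.** *In this setting,*

$$\sup_{\mu\in\mathcal F}\mathbb E\,W_1(\hat\mu_n,\mu)=O(1/\log n),\qquad \sup_{\mu\in\mathcal F}\mathbb E\Big|\int g\,d(\hat\mu_n-\mu)\Big|=O(n^{-\kappa/2})$$

*for every $g$ that is holomorphic and bounded on the complex unit ball around $\theta_0$. In the Cauchy location model, which satisfies Assumption 1, no estimator improves on the first rate.*

HNS stress that identification in structural mixtures is weak. Under Assumption 1 there is, locally and generically, a limit to how weak it can be. If the distribution is identified at all, each of its moments can be estimated at a polynomial rate.

## 5 Conclusion

In semialgebraic structural models, local identification of the distribution of heterogeneity is generically equivalent to the absence of a differential equation in the parameters. When it holds, it comes with rates of estimation. Our proof requires singularities of moderate growth. It therefore does not cover general models in which Gaussian shocks enter nonadditively, or in which a random parameter is an exponent. We do not know whether the same alternative holds for those models.

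## A Appendix: Proofs

### A.1 Results used

We use cell decomposition of semialgebraic sets (Bochnak, Coste and Roy, 1998), Remmert's proper mapping theorem, Thom's first isotopy lemma, and the following results.

**(F1)** Regular holonomic algebraic $D$-modules are closed under subquotients, extensions and direct images. Off a hypersurface, such a module is a regular connection. The local solutions of that connection are of Nilsson class in any smooth compactification whose boundary is a hypersurface (Hotta, Takeuchi and Tanisaki, 2008, Chapters 5–6; Deligne, 1970).

**(F2)** The Nilsson class is preserved by pullback under holomorphic maps whose image is not contained in $\Sigma$. Near a smooth point of $\Sigma=\{w=0\}$, each branch is a finite sum of terms $w^\lambda(\log w)^jh$ with $h$ holomorphic. If $\mathcal I$ is the sheaf of differential operators that annihilate all branches, then $\mathcal M=\mathcal D/\mathcal I$ is regular holonomic. Its characteristic variety $\operatorname{Char}\mathcal M$ is a locally finite union of conormal varieties $T^*_H$ of irreducible analytic sets $H$ (Deligne, 1970; Björk, 1993).

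**(F3)** Let $\mathcal M$ be regular holonomic on $\mathbb P\times B$. Let $\mathcal N\subset\mathcal M$ be a coherent module over the ring of operators that differentiate only in $\theta$, and suppose that $\mathcal N$ generates $\mathcal M$. Then the characteristic variety of $\mathcal N$, a subset of $\mathbb P\times T^*B$, is contained in the union of the relative conormal varieties of the components of $\operatorname{Char}\mathcal M$. These are the closures of the images of the components under $T^*(\mathbb P\times B)\to\mathbb P\times T^*B$, and they are irreducible analytic sets. This is Sabbah (1987, Théorème 3.2). The proof is reviewed in his appendix to Wu (2026).

**(F4)** Under a proper holomorphic map, the direct image of a coherent graded $\mathcal O[\xi_1,\dots,\xi_d]$-module is a coherent graded $\mathcal O[\xi_1,\dots,\xi_d]$-module. This is the graded form of Grauert's theorem (Bănică and Stănăşilă, 1976).

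Below, $c$ and $M$ are positive constants that may change from line to line. We repeatedly use the fact that a proper analytic subset of a complex ball meets $\mathbb R^d$ in a null set.

### A.2 Proof of Proposition 1

Results of this kind go back to Nilsson (1965). We use the continuation method of Bernstein (1972).

*Step 1: $A$ is an open cube.* For real $q\in Q_0$ and $a\in A$, put

$$y=(q,a),\qquad h(y,u)=\frac{f(a,u)}{q(\varphi(a,u))},\qquad F(y)=\int h(y,u)\,du.$$

The function $h$ is semialgebraic and locally integrable, and it vanishes for $u\notin[-1,1]^m$.

Choose a squarefree polynomial $\Phi(y,u,Y)$ and a nonzero polynomial $g(y,u)\ge0$ such that, off $\{g=0\}$, $h$ is continuous and $\Phi(y,u,h)=0$. Take $g$ divisible by the leading coefficient and the discriminant of $\Phi$ in $Y$. Then

$$E=\mathbb C[y,u,1/g][Y]/(\Phi)$$

is the ring of functions on a finite étale cover of $\{g\ne0\}$. By (F1), it is regular holonomic over the Weyl algebra $D$ in $(y,u)$.

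For $e\in E$, substituting $Y=h$ gives a function $e(h)$ that is analytic off $\{g=0\}$ and locally bounded by a power of $1/g$. So $e(h)g^\lambda$, extended by zero, has any prescribed number of continuous derivatives when $\operatorname{Re}\lambda$ is large. Bernstein's functional equation continues it to a meromorphic family of distributions in $\lambda$.

The orders of the poles at $\lambda=0$ are bounded by some $N$ that does not depend on $e$. Indeed, $E$ is spanned over $\mathbb C[y,u]$ by the elements $Y^ig^{-j}$ with $i<\deg_Y\Phi$. All poles of $h^ig^\lambda$ have order at most the degree of the Bernstein polynomial of $Y^i$.

Taking the constant Laurent coefficient at $\lambda=0$ therefore defines a $D$-linear map from

$$E[\lambda]g^\lambda\big/\lambda^{N+1}E[\lambda]g^\lambda$$

to distributions. This module is an iterated extension of copies of $E$, so it is regular holonomic. By dominated convergence as $\lambda\downarrow0$, the map sends $Yg^\lambda$ to $h$. Hence $Dh$ is regular holonomic.

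Elements of $Dh$ have bounded support in $u$. Integration in $u$ is therefore defined on $Dh$, and factors through the direct image $Dh/\sum_i\partial_{u_i}Dh$. Thus the distribution $F$ generates a regular holonomic module. By (F1), off the zero set of a nonzero polynomial $G_0(q,a)$, $F$ agrees almost everywhere with an analytic function whose germs are of Nilsson class on $\mathbb P\times\mathbb C^J$. The hypersurface consists of the closure of $\{G_0=0\}$ and the hyperplane $\{q_{00}=0\}$.

We need agreement everywhere. The map $\varphi$ is continuous off the zero set of a nonzero polynomial $g_0(a,u)$. By Assumption 1(i) and dominated convergence, $F$ is continuous at $(q,a)$ whenever $g_0(a,\cdot)\not\equiv0$. Multiply $G_0$ by a nonzero coefficient of $g_0$, viewed as a polynomial in $u$. Then $F$ itself is analytic off $\{G_0=0\}$.

*Step 2: general $A$.* We prove (i), on balls covering almost all of $\Theta$, by induction on $\dim A$. Split $A$ into finitely many cells, each the image of an open cube under a semialgebraic analytic diffeomorphism. Their preimages under $a$ are defined by finitely many analytic inequalities, so they have null boundaries. It suffices to treat each component of the interior of each preimage. We may thus assume that $A$ is an open cube and $\Theta$ is connected.

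If $G_0(q,a(\theta))\not\equiv0$, then for almost every $\theta$ there is a real $q_0\in Q_0$ with $G_0(q_0,a(\theta))\ne0$. Since $K(q,\theta)=F(q,a(\theta))$, property (i) holds on a small ball by (F2). Otherwise $a(\Theta)$ lies in $\{a\in A:G_0(\cdot,a)\equiv0\}$. This set has smaller dimension, and the induction hypothesis applies. The second case cannot occur when $\dim A=0$.

*Step 3: property (ii).* Take a complex analytic Whitney stratification of $(\mathbb P\times B,\Sigma)$. The projection to $B$ is proper, and its critical values on the strata lie in a proper analytic subset. Over any ball avoiding that subset, the complement of $\Sigma$ is a trivial topological fibration, by the isotopy lemma. Every path whose endpoints lie in one fibre is then homotopic to a path within that fibre. Replace $B$ by countably many such balls. ∎

### A.3 An approximation lemma

The next lemma is a quantitative uniqueness result for complex oscillatory integrals, in the spirit of Sjöstrand (1982). Its proof uses a local reproducing formula like that of Berman, Berndtsson and Sjöstrand (2008).

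**Lemma A.1.** *Let $S(\xi,\theta)$ be holomorphic on a neighbourhood $V\times V'$ of $(0,0)\in\mathbb C^d\times\mathbb C^d$, with $\det\partial_\xi\partial_\theta S(0,0)\ne0$. For large $t$, let $b_t$ be holomorphic on $V\times V'$, with $|b_t|$ bounded above and away from zero uniformly in $t$. For every $\rho>0$ there are $r,c,M>0$ such that, for all large $t$,*

$$\Big|\int g\,d\mu\Big|\le Me^{-ct}+e^{Mt}\delta_t,\qquad \delta_t=\sup_{\xi\in V}\Big|\int e^{tS(\xi,\theta)}b_t(\xi,\theta)\,d\mu(\theta)\Big|.$$

*This holds for every $g$ holomorphic and bounded by $1$ on $\{|\theta|<\rho\}$, and every $\mu$ of total variation at most $2$ supported in $\{|\theta|\le r\}$.*

*Proof.* We may decrease $\rho$ freely, and so assume that $g$ is holomorphic near the closed ball. Write

$$S(\xi,\theta)=S(\xi,0)+S_0(\theta)+S_1(\xi,\theta),\qquad S_0(\theta)=S(0,\theta)-S(0,0).$$

Then $S_1(0,\theta)=0$. The implicit function theorem gives a smooth map $\xi(\zeta)=O(|\zeta|)$ with $\partial_\theta S_1(\xi(\zeta),\zeta)=\bar\zeta$. Put

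$$\eta(\zeta,\theta)=\int_0^1\partial_\theta S_1\big(\xi(\zeta),\zeta+s(\theta-\zeta)\big)\,ds.$$

With the bilinear dot product,

$$\eta\cdot(\theta-\zeta)=S_1(\xi(\zeta),\theta)-S_1(\xi(\zeta),\zeta).\tag{A.1}$$

Since $\partial_\theta^2S_1=O(|\xi|)$, we have $\eta=\bar\zeta+\Lambda(\zeta,\theta)(\theta-\zeta)$ for a smooth matrix $\Lambda=O(|\zeta|)$. Hence $J=\det(\partial\eta/\partial\bar\zeta)=1+O(|\theta-\zeta|)$. For small $\rho$ and $|\zeta|,|\theta|\le\rho$, we also get

$$\operatorname{Re}\,\eta\cdot(\theta-\zeta)\le\tfrac12|\theta|^2-\tfrac12|\zeta|^2-\tfrac14|\theta-\zeta|^2.\tag{A.2}$$

For $h$ holomorphic near the closed ball, define $\|h\|_t=\sup_{|\theta|\le\rho}|h(\theta)|e^{-t|\theta|^2/2}$ and

$$\Pi h(\theta)=\Big(\frac t\pi\Big)^d\int_{|\zeta|\le\rho}e^{t\eta\cdot(\theta-\zeta)}J(\zeta,\theta)\,h(\zeta)\,d\mathrm{vol}(\zeta).$$

*Step 1: $\Pi$ nearly reproduces $h$.* We claim that, with $c_0=\rho^2/6$,

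$$|\Pi h(\theta)-h(\theta)|\le Me^{-c_0t}\|h\|_t\qquad\text{for }|\theta|\le\rho/10.\tag{A.3}$$

The form $e^{t\eta\cdot(\theta-\zeta)}h(\zeta)\,d\eta\wedge d\zeta$, in independent variables $(\eta,\zeta)$, is holomorphic of top degree and hence closed. Deform the graph of $\eta(\cdot,\theta)$ linearly to the graph of $\bar\zeta-\bar\theta$. On $|\zeta|=\rho$ we have $\operatorname{Re}\,\eta\cdot(\theta-\zeta)\le-0.69\rho^2$ at both ends of the deformation, by (A.2) and direct computation, and therefore throughout. There, also, $|h|\le e^{t\rho^2/2}\|h\|_t$.

By Stokes' theorem, up to the error allowed in (A.3), $\Pi h(\theta)$ equals

$$\Big(\frac t\pi\Big)^d\int_{|\zeta|\le\rho}e^{-t|\zeta-\theta|^2}h(\zeta)\,d\mathrm{vol}(\zeta).$$

The region $|\zeta-\theta|>0.9\rho$ contributes at most the same error. The mean value property on the remaining ball gives (A.3).

*Step 2: inserting the amplitude.* Define $\Pi'$ like $\Pi$, with $J$ replaced by $b_t(\xi(\zeta),\theta)/b_t(\xi(\zeta),\zeta)$. By Cauchy's estimates, this ratio is $1+O(|\theta-\zeta|)$ uniformly in $t$. The operator $R=\Pi-\Pi'$ preserves holomorphy near the closed ball, and (A.2) gives

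$$\|Rh\|_t\le Mt^d\int_{\mathbb C^d}|v|e^{-t|v|^2/4}\,d\mathrm{vol}(v)\;\|h\|_t\le Mt^{-1/2}\|h\|_t.$$

For large $t$, the series $\tilde h=\sum_{j\ge0}R^jh$ thus satisfies $\|\tilde h\|_t\le2\|h\|_t$. Apply (A.3) to each $R^jh$ and sum. The terms telescope, and we obtain

$$|h-\Pi'\tilde h|\le Me^{-c_0t}\|h\|_t\qquad\text{on }|\theta|\le\rho/10.$$

By (A.1), $e^{tS_0}\Pi'\tilde h$ is a superposition of the functions $e^{tS(\xi,\cdot)}b_t(\xi,\cdot)$, with total weight at most $e^{Mt}\|h\|_t$. Let $r\le\rho/10$ and $s_r=\sup_{|\theta|\le r}|S_0|$. Then

$$\Big|\int e^{tS_0}h\,d\mu\Big|\le\big(Me^{-(c_0-s_r)t}+e^{Mt}\delta_t\big)\|h\|_t.\tag{A.4}$$

*Step 3: removing $e^{tS_0}$.* We may assume $|S_0|\le1$ on $|\theta|\le\rho$. Choose $\epsilon\in(0,1)$ with $(e/\epsilon)^\epsilon\le e^{c_0/4}$, and then $r$ with $s_r\le\min(\epsilon/8,c_0/4)$. Put

$$p_t=\sum_{j\le\epsilon t}\frac{(-tS_0)^j}{j!}.$$

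On $|\theta|\le\rho$ we have $|p_t|\le\epsilon^{-\epsilon t}\sum_j(\epsilon t)^j/j!\le e^{c_0t/4}$. On $|\theta|\le r$ we have

$$|1-e^{tS_0}p_t|\le e^{ts_r}\sum_{j>\epsilon t}\frac{(ts_r)^j}{j!}\le e^{ts_r-\epsilon t+ets_r}\le e^{-\epsilon t/2}.$$

Taking $h=gp_t$ in (A.4) proves the lemma. ∎

### A.4 Proof of Theorem 2 when the rank condition holds

Let $H$ be a singular component that satisfies (3.3).

*Step 1: choice of a point.* Where (3.3) holds we have $\partial_yG\ne0$, so $H\to B$ is a submersion there. This map is proper, hence surjective.

Let $H'\subset H$ consist of the points where (3.3) fails or $\Sigma$ is not smooth. It is a proper analytic subset, so $\dim H'\le\dim\mathbb P+d-2$. Every fibre of $H\to B$ has dimension at least $\dim\mathbb P-1$. Hence the fibre over $\theta_1$ meets $H\setminus H'$ for all $\theta_1$ outside a proper analytic subset of $B$.

Near such a point, choose coordinates $y=(s,v)$ on $\mathbb P$ in which $\Sigma=H=\{s=\sigma(v,\theta)\}$. Condition (3.3) becomes

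$$\operatorname{rank}\,(\partial_\theta\sigma,\ \partial_\theta\partial_v\sigma)=d,\tag{A.5}$$

and it holds throughout a neighbourhood.

Split the space of branches into generalized eigenspaces of the monodromy around $H$. One of them contains a branch $\chi$ that does not extend holomorphically. By (F2), with $w=s-\sigma(v,\theta)$, it has a convergent expansion

$$\chi=\sum_{n\ge0}\ \sum_{j\le j_{\max}}h_{nj}(v,\theta)\,w^{\lambda+n}(\log w)^j.$$

Call a term regular if $j=0$ and $\lambda+n\in\mathbb N=\{0,1,\dots\}$. Among the nonzero terms that are not regular, take the smallest $n$ and then the largest $j$. Write this term as $b(v,\theta)w^{\omega}(\log w)^{j_0}$.

The set of $\theta$ near $\theta_1$ with $b(\cdot,\theta)\equiv0$ is a proper analytic subset. So for $\theta_0$ in an open subset of $B\cap\mathbb R^d$ of full measure, this construction provides a point $v_0$ where (A.5) holds and $b(v_0,\theta_0)\neq0$. Translate $s$ so that $\sigma(v_0,\theta_0)=0$.

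*Step 2: the data control the branch.* Fix a small $\epsilon>0$. Let $\Gamma$ be the circle $|s|=\epsilon$, traversed from argument $-\pi$ to $\pi$. By Proposition 1(ii), $\chi$ along $\Gamma\times\{(v_0,\theta_0)\}$ is a linear combination of continuations of $k$ along finitely many paths in the fibre over $\theta_0$.

Cover these paths by finite chains of coordinate balls in $\mathbb P$, starting inside $Q_0$. Choose the balls so that their closures, multiplied by a small closed ball around $\theta_0$, avoid $\Sigma$. Let $\mu$ be supported in the real part of that small ball, with total variation at most $2$.

Integrating the continuations of $k$ against $\mu$ continues the function $\int K(\cdot,\theta)\,d\mu$ along each chain, with a bound that does not depend on $\mu$. On the first ball this function satisfies (3.2). Repeated use of the three circles theorem gives $\kappa_1>0$ such that

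$$\Big|\int\chi(s,v,\theta)\,d\mu(\theta)\Big|\le M\|T\mu\|_*^{\kappa_1}\tag{A.6}$$

for $s\in\Gamma$ and $v$ in a fixed neighbourhood of $v_0$.

*Step 3: from the branch to exponentials.* For $(\tau,v,\theta)$ in a small complex neighbourhood of $(1,v_0,\theta_0)$, put

$$I_t(\tau,v,\theta)=\int_\Gamma e^{t\tau s}\chi(s,v,\theta)\,ds=e^{t\tau\sigma}\int e^{t\tau w}\chi\,dw.$$

Deform the contour in $w$ to a loop that starts and ends at $-\epsilon/2$, follows the negative axis, and circles $0$ at radius $1/t$. The connecting segments contribute $O(e^{-ct})$ to the last integral.

For the infinite loop and $\operatorname{Re}z>0$, Hankel's formula gives

$$\int e^{zw}w^\omega(\log w)^{j_0}\,dw=2\pi i\,\partial_\omega^{j_0}\frac{z^{-\omega-1}}{\Gamma(-\omega)}=:\beta(z).$$

The term is not regular, so $\beta(z)$ is asymptotic to a nonzero multiple of $z^{-\omega-1}(\log z)^{j'}$. Here $j'=j_0$ if $\omega\notin\mathbb N$, and $j'=j_0-1$ otherwise.

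Regular terms integrate to zero. Terms with the same exponent and smaller $j$ lose a logarithm. The remainder of the series contributes $O(t^{-\operatorname{Re}\omega-2}(\log t)^{j_{\max}})$. Therefore

$$I_t=\beta(t\tau)\,e^{t\tau\sigma(v,\theta)}\,b_t(\tau,v,\theta),$$

where $b_t$ is holomorphic and tends uniformly to $b$, and $|\beta(t\tau)|\ge t^{-M}$ for large $t$.

*Step 4: conclusion.* By (A.5), we can restrict $(\tau,v)$ to a $d$-dimensional affine space through $(1,v_0)$ on which $S=\tau\sigma(v,\theta)$ has a nonsingular mixed Hessian. Lemma A.1 and (A.6) give, for all large $t$,

$$\Big|\int g\,d\mu\Big|\le Me^{-ct}+e^{Mt}\|T\mu\|_*^{\kappa_1}.$$

If $\|T\mu\|_*$ is small and positive, take $t$ to be a small multiple of $\log(1/\|T\mu\|_*)$ to obtain (3.1). If it is bounded away from zero, (3.1) is trivial. If $T\mu=0$, let $t\to\infty$. Then $\mu$ annihilates all polynomials, so $\mu=0$. ∎

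### A.5 Proof of Theorem 2 when the rank condition fails

Let $\mathcal M=\mathcal Dk$ be the regular holonomic module given by (F2).

**Lemma A.2.** *If $T_H^*$ is a component of $\operatorname{Char}\mathcal M$ and $H$ maps onto $B$, then $H$ has codimension at most one.*

*Proof.* Pull back to $(Q\setminus\{0\})\times B$, and extend $K$ homogeneously of degree $-1$ in $q$. The pullback of $k$ is $q_{00}K$, so the pullback of $\mathcal M$ is a submodule of $\mathcal DK$.

Write $\partial_{ij}=\partial_{ji}=\partial/\partial q_{ij}$. Since $\partial_{ij}\partial_{i'j'}(1/q)=2x_ix_jx_{i'}x_{j'}/q^3$, every branch of $K$ satisfies

$$(\partial_{ij}\partial_{i'j'}-\partial_{ij'}\partial_{i'j})K=0.$$

These are equations of the type studied by Gelfand, Kapranov and Zelevinsky (1990). Their symbols vanish on the characteristic variety. So the $q$-part $(\eta_{ij})$ of any characteristic covector is a symmetric matrix of rank at most one.

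Take a smooth point of $H$ at which $H\to B$ is a submersion. A conormal vector there is determined by its $q$-part. We thus obtain a linear space of symmetric matrices of rank at most one, whose dimension is $\operatorname{codim}H$. The sum of two nonproportional symmetric matrices of rank one has rank two. Hence this dimension is at most one. ∎

Now suppose that no singular component of $\Sigma$ satisfies the rank condition.

*Step 1: on every component $T^*_H$ of $\operatorname{Char}\mathcal M$, the projection to $T^*B$ has generic rank less than $2d$.* This is clear if $H$ does not map onto $B$, and also if $H=\mathbb P\times B$. By Lemma A.2, the only other case is a hypersurface that maps onto $B$.

Near a point where all branches are holomorphic, $\mathcal M$ embeds in a finite sum of copies of $\mathcal O$, so its characteristic variety is the zero section there. Hence $H$ is a singular component of $\Sigma$.

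At a generic point, write $H=\{s=\sigma(v,\theta)\}$. The projection is then $(\tau,v,\theta)\mapsto(\theta,\tau\partial_\theta\sigma)$. It has rank $2d$ only if (A.5) holds, which we have excluded.

*Step 2: a relation between symbols.* Put $\mathcal N_j=\sum_{|\alpha|\le j}\mathcal O\,\partial_\theta^\alpha k\subset\mathcal M$ and $\mathcal N=\bigcup_j\mathcal N_j$. Then $\mathcal N$ satisfies the hypotheses of (F3), and

$$\bigoplus_j\mathcal N_j/\mathcal N_{j-1}=\mathcal O[\xi_1,\dots,\xi_d]/\mathcal J$$

for a coherent graded ideal $\mathcal J$. By (F3), the zero set of $\mathcal J$ lies in the union of the relative conormal varieties.

Since $\mathbb P$ is compact, this union projects to a closed analytic subset of $T^*B$, conic in $\xi$. By Step 1 it is a proper subset. Fix a real $\theta_0\in B$. Take a nonzero holomorphic germ at $(\theta_0,0)$ that vanishes on this subset, and let $P(\theta,\xi)$ be a nonzero homogeneous part of it in $\xi$. Because the subset is conic, $P$ also vanishes on it.

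By the Nullstellensatz and compactness of $\mathbb P$, some power $P^e$ lies in $\mathcal J$ near $\mathbb P\times\{\theta_0\}$.

*Step 3: counting.* Let $\pi:\mathbb P\times B\to B$ be the projection. Let $\mathcal R$ be the ring of holomorphic germs at $\theta_0$, and $\mathbb F$ its field of fractions. By (F4),

$$\bigoplus_j\big(\pi_*(\mathcal N_j/\mathcal N_{j-1})\big)_{\theta_0}\otimes_{\mathcal R}\mathbb F$$

is a finitely generated graded module over $\mathbb F[\xi]/(P^e)$. Its pieces of degree at most $j$ therefore have total dimension $O(j^{d-1})$. Since $\pi_*$ is left exact, $(\pi_*\mathcal N_j)_{\theta_0}$ has rank $O(j^{d-1})$ over $\mathcal R$.

This module contains the $\binom{j+d}{d}$ sections $\partial_\theta^\alpha k$ with $|\alpha|\le j$. For large $j$ they are linearly dependent over $\mathcal R$. So there is a nonzero operator $L=\sum c_\alpha(\theta)\partial_\theta^\alpha$, *with coefficients that do not depend on $q$*, such that $Lk=0$.

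*Step 4: conclusion.* Since $K$ is real at real arguments, we may replace $L$ by a nonzero real or imaginary part. For a test function $\psi$ supported near $\theta_0$, put $\mu=L^*\psi\,d\theta$. Then $\int K(q,\theta)\,d\mu=0$ for real $q$ near $q_0$, and hence for all $q\in Q_0$. So $T\mu=0$, and $L$ gives a parameter PDE.

Each such $\mu$ has a bounded density. It has total mass zero because $T\mu=0$. As $L^*$ is nonzero on every smaller ball, we can choose infinitely many nonzero $\mu$ with disjoint supports. Small multiples of them can be added to any density that is bounded away from zero near $\theta_0$. ∎

### A.6 Proofs of Theorem 1 and its corollaries

*Theorem 1.* Let $\Theta^*$ be the union, over the balls of Proposition 1, of the open sets given by Theorem 2. The alternatives exclude each other, because a parameter PDE gives nonzero null measures in every neighbourhood of $\theta_0$. ∎

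*Corollary 1.* Let $D_N(\theta)$ be the matrix with entries $\partial^\alpha_\theta\mathbb E_\theta X^\gamma$, with rows indexed by $|\alpha|\le N$ and columns by $\gamma$. Its minors are analytic.

Under (iii), each $D_N$ has full row rank on a dense set. So there is no parameter PDE near any point, and Theorem 1 gives (ii). Clearly (ii) implies (i).

If every $D_N$ has full row rank somewhere, then all of them do outside a null set, and (iii) holds. So if (iii) fails, some $D_N$ is everywhere deficient. Cramer's rule, applied to a largest minor that is not identically zero, gives a nonzero $L$ with analytic coefficients on $\Theta$ that annihilates all moments. Then $T(L^*\psi\,d\theta)=0$ for all $\psi$, and (i) fails. ∎

*Corollary 2.* Changing the law of $Z$ multiplies $T\mu$ by an almost everywhere positive function of $z$. Adding the error multiplies the Fourier transform of $T\mu$, in the original coordinates, by a nowhere vanishing function. Neither operation changes the null space. ∎

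### A.7 Proof of Proposition 2

For $t>0$, the Fourier transform of $e^{-t|x|}$ on $\mathbb R^l$ is $c_l\,t\,(t^2+\xi\cdot\xi)^{-(l+1)/2}$, with $c_l>0$.

Let $l$ be odd. Then $(t^2-\Delta)^{(l+1)/2}e^{-t|x|}=0$ for $x\ne0$, so $Le^{-t(\tau+|z-b|)}=0$ for $b\ne z$. This identity is analytic in $t$, so it also holds for imaginary $t$. Thus $L$ annihilates the characteristic function of $C$ given $Z=z$, which gives the parameter PDE.

Let $l$ be even, and let $\mu$ have compact support with $T\mu=0$. Let $\mu_t$ be the $b$-marginal of $e^{-t\tau}\mu$, and put $V=\mu_t*e^{-t|\cdot|}$. This function vanishes on the support of $Z$. It is analytic on the connected set $\mathbb R^l\setminus\overline{\mathcal B}$, so it has compact support. Hence $\hat V$ and $\hat\mu_t$ are entire, and

$$\hat V(\xi)^2\,(t^2+\xi\cdot\xi)^{l+1}=c_l^2t^2\,\hat\mu_t(\xi)^2\qquad\text{on }\mathbb C^l.$$

Unless both sides vanish identically, the left side vanishes to odd order along the smooth quadric $t^2+\xi\cdot\xi=0$, and the right side to even order. So $\mu_t=0$ for all $t>0$. Uniqueness of Laplace transforms gives $\mu=0$. ∎

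### A.8 Proof of Theorem 3

Each sample moment has mean absolute error at most $n^{-1/2}$. Hence

$$\mathbb E\|T(\hat\mu_n-\mu)\|_*\le2\,\mathbb E\|\hat P_n-T\mu\|_*+1/n\le Mn^{-1/2}.$$

The second rate follows from (3.1) and Jensen's inequality.

Consider a $1$-Lipschitz function that vanishes at $\theta_0$. By Jackson's theorem it is within $M/N$ of a polynomial of degree $N$ on a cube containing the support ball. By Bernstein's growth inequality, that polynomial is bounded by $M^N$ on the complex unit ball around $\theta_0$. Kantorovich duality and (3.1) now give

$$W_1(\hat\mu_n,\mu)\le M/N+M^N\|T(\hat\mu_n-\mu)\|_*^\kappa.$$

Take expectations, with $N$ a small multiple of $\log n$, to obtain the first rate.

For the lower bound we match moments, as in Lepski, Nemirovski and Spokoiny (1999). Let $C=\theta+\varepsilon$ with $\varepsilon$ standard Cauchy, take $\theta_0=0$, and put $r'=\min(r,1/4)$. The best uniform approximation to $|\theta|$ on $[-r',r']$ by polynomials of degree $N$ has error at least $c/N$. By duality, there are two probability measures on this interval with the same first $N$ moments and $W_1$ distance at least $c/N$.

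The Cauchy density is holomorphic in $\theta$, and bounded in $L^1$, on $|\theta|\le1/2$. Its Taylor expansion shows that the two mixtures are within $M2^{-N}$ in total variation. If $N$ is a large multiple of $\log n$, the distance between their $n$-fold products tends to zero. Le Cam's two-point bound then gives a minimax risk of at least $c/\log n$. ∎
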